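\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}

\title{Undecidability of the always sub-Poissonian property of discrete-time D-BMAP/G/$\infty$ queueing models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liao and Li obtained the exact distribution of the discrete-time D-BMAP/G/$\infty$ queue and deduced that discrete-time M/M/$\infty$ is always sub-Poissonian. We ask how far this conclusion extends: given a stationary finite-phase D-BMAP with bounded batches and rational entries, is the customer number sub-Poissonian for every service distribution and at every time? We prove that no algorithm answers this question, even for a fixed number of phases, at most one arrival per slot, and a background chain of period $8$. For aperiodic chains whose index of dispersion differs from $1$, we reduce the question to an explicit finite test. For aperiodic chains of index $1$, we show that deciding whether the Fano factor never exceeds $1$ is at least as hard as the positivity problem for linear recurrence sequences.
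\end{abstract}

\section{Introduction}

The variance-to-mean ratio of the customer number in an infinite-server queue is a classical measure of the variability of traffic. In teletraffic theory it is called peakedness \cite{wilkinson}, and Eckberg \cite{eckberg} expressed it for general service times through the second-order statistics of the arrivals. In models of gene expression it is called the Fano factor \cite{szavits}. In both fields the first question is whether the ratio lies below or above the Poisson value $1$.

The batch Markovian arrival process \cite{lucantoni} and its discrete-time version, the D-BMAP, are standard models of correlated arrivals. Liao and Li \cite{liaoli} recently derived the time-dependent distribution and moments of D-BMAP/G/$\infty$. As an application they showed that the Fano factor of discrete-time M/M/$\infty$ is below $1$ for all parameters and times. Their formulas give the same conclusion for Bernoulli arrivals with any service distribution. Since the first two moments are explicit for every D-BMAP, one may hope for a criterion identifying all arrival processes with this property.

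Known comparisons with the Poisson process concern special classes of arrivals. For example, Markov-modulated and Markov-switched Poisson processes are overdispersed in several senses \cite{asanjarani,he}. We know of no earlier decision procedure or hardness result for the comparison over all service distributions. The question is one of copositivity, that is, nonnegativity of a quadratic form on nonnegative vectors. For finite matrices copositivity is decidable, though coNP-complete \cite{murty}. An infinite-horizon version arises for linear systems with nonnegative inputs, where Ebihara et al.\ \cite{ebihara} compute upper and lower bounds.

In this paper we show that no computable criterion exists, and we identify a large class in which one does. We consider stationary finite-phase D-BMAPs with bounded batches and rational entries, and write $J$ for the asymptotic index of dispersion of the arrivals.
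\begin{enumerate}
\item It is undecidable whether the queue is sub-Poissonian for all service distributions and times. This holds for single arrivals, a fixed number of phases, period $8$ and $J=1$, even when all deterministic and geometric services are known to give sub-Poissonian queues (Theorem \ref{thm:und}).
\item If the background chain is aperiodic and $J\neq1$, the question is decidable. For $J<1$ only service times up to an explicit bound need to be tested (Theorem \ref{thm:dec}). For one-parameter families of such processes it is again undecidable (Corollary \ref{cor:family}).
\item If the chain is aperiodic and $J=1$, deciding whether the Fano factor never exceeds $1$ is at least as hard as the positivity problem for linear recurrence sequences (Theorem \ref{thm:pos}).
\end{enumerate}

The main idea is to let the service distribution record the run of a counter machine. We first turn the machine into a quadratic form, a step for which we claim no novelty. It combines the simulation of machines by piecewise linear maps \cite{siegelmann,blondel}, the description of the positive part by quadratic constraints (see, e.g., \cite{korda}), and the mass-shifting argument of Motzkin and Straus \cite{motzkin}. Undecidability for translation-invariant interactions in one dimension goes back to Kanter \cite{kanter}. The work specific to the queue is to make such a form equal the mean minus the variance for one class of services, while keeping control of all other services.

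Section 2 describes the model and its variance. Section 3 constructs the quadratic forms and arrival processes. Section 4 states and proves the main results, and Section 5 treats some examples.

\section{Discrete-time D-BMAP/G/$\infty$}

A D-BMAP is specified by nonnegative square matrices $\mathbf D_0,\mathbf D_1,\dots$. The $(i,j)$ entry of $\mathbf D_l$ is the probability that the background chain moves from phase $i$ to phase $j$ with $l$ arrivals. Put $D(z)=\sum_l\mathbf D_lz^l$ and $P=D(1)$. Throughout, there are finitely many phases, batches are bounded, $P$ is irreducible, and the chain starts from its stationary vector $\bm\pi$. The arrival rate $\lambda=\bm\pi D'(1)\bm1^T$ is positive. We call the process \emph{rational} if all entries are rational, and a \emph{D-MAP} if $D(z)=\mathbf D_0+\mathbf D_1z$.

Let $A_s$ be the number of arrivals in slot $s$. Service times are independent of each other and of the arrivals. They are distributed as a variable $Y\in\{1,2,\dots\}$ with survival function $\Phi(k)=\Prob(Y>k)$. A customer arriving in slot $s\geq1$ is counted in slots $s,\dots,s+Y-1$. The system is empty at time $0$, and $N(t)$ is the customer number at time $t$.

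\begin{definition}\label{def:sub}
A D-BMAP is \emph{always sub-Poissonian} if $\Var N(t)<\E N(t)$ for every service distribution and every $t\geq1$. It is \emph{never super-Poissonian} if the same holds with $\leq$.
\end{definition}

If $\E Y<\infty$, the first two moments converge as $t\to\infty$. If $Y$ is bounded, $N(t)$ has its stationary law once $t\geq\max Y$. By Lemma \ref{le:var} below, the second property therefore says exactly that the stationary Fano factor is at most $1$ for all services of finite mean.

\begin{definition}
Let $\gamma(0)=\Var A_0-\lambda$ and $\gamma(d)=\operatorname{Cov}(A_0,A_d)$ for $d\neq0$. For $T\geq0$ let
\[
W(T)=W(-T)=\lambda T-\Var(A_1+\dots+A_T)=-\sum_{0\leq j,k<T}\gamma(j-k).
\]
The \emph{index of dispersion} is $J=1-\lim_{T\to\infty}W(T)/(\lambda T)$.
\end{definition}

For a D-MAP we have $\gamma(0)=-\lambda^2$. Writing $\Delta^2f(d)=f(d+1)-2f(d)+f(d-1)$, we will compute $W$ from the identity
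\begin{equation}\label{eq:tele}
\sum_{0\leq j,k<T}\Delta^2f(j-k)=2f(T)-2f(0),
\end{equation}
which holds for every even function $f$ by telescoping.

\begin{definition}
For a symmetric matrix $M$, possibly infinite, let $M[u]=\sum_{j,k}M_{jk}u_ju_k$. We call $M$ \emph{copositive} if $M[u]\geq0$ for all finitely supported $u\geq0$, and \emph{strictly copositive} if moreover $M[u]>0$ when $u\neq0$. An even function $U$ on $\Z$ is identified with the matrix $(U(j-k))_{j,k\in\Z}$.
\end{definition}

The next lemma is a discrete form of the classical peakedness formula \cite{eckberg}.

\begin{lemma}\label{le:var}
For a bounded service time $Y$ with law $\mu$ and independent copy $Y'$, let
\[
\mathcal E(Y)=\E W(Y)-\tfrac12\E W(Y-Y')=\tfrac12\Gamma[\mu],\qquad \Gamma_{jk}=W(j)+W(k)-W(j-k).
\]
Then, for every service time $Y$,
\[
\E N(t)-\Var N(t)=\mathcal E(\min(Y,t)).
\]
Hence the two properties in Definition \ref{def:sub} are equivalent to strict copositivity and to copositivity of $(\Gamma_{jk})_{j,k\geq1}$, respectively. If $W(T)>0$ for all $T\geq1$, then $\Var N(t)<\E N(t)$ for all $t\geq1$ and all deterministic or geometric services.
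\end{lemma}

\begin{proof}
Given the arrivals, $N(t)$ is a sum of independent $\mathrm{Binomial}(A_{t-k},\Phi(k))$ variables with $0\leq k<t$. Subtracting the squared mean from the second factorial moment gives
\begin{equation}\label{eq:var}
\Var N(t)-\E N(t)=\sum_{0\leq j,k<t}\gamma(j-k)\Phi(j)\Phi(k).
\end{equation}
By polarization, $-\sum_{0\leq j<a}\sum_{0\leq k<b}\gamma(j-k)=\Gamma_{ab}/2$. Averaging $a$ and $b$ over independent copies $Y_t,Y_t'$ of $\min(Y,t)$ proves the formula.

Suppose that $W(T)>0$ for $T\geq1$. The deterministic case is immediate. If $\Phi(k)=\alpha^k$ with $0\leq\alpha<1$, then for $1\leq k<t$,
\[
\Prob(Y_t-Y_t'=k)\leq(1-\alpha)\Prob(Y_t>k)=\alpha\Prob(Y_t=k).
\]
Thus $\mathcal E(Y_t)\geq(1-\alpha)\E W(Y_t)>0$.
\end{proof}

The product formula of \cite{liaoli} uses the weights $\Phi(1),\dots,\Phi(t)$ in place of $\Phi(0),\dots,\Phi(t-1)$. Apart from the trivial case $\Phi(1)=0$, these are $\Phi(1)$ times our weights for the law of $Y-1$ given $Y>1$. By Eq.~\eqref{eq:var}, Definition \ref{def:sub} does not depend on this convention.

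\section{Quadratic forms and arrival processes that encode a computation}

A two-counter machine has finitely many instructions. An instruction either increments a counter, or tests a counter and decrements it if it is positive, or halts. We use Minsky's theorem \cite{minsky}: there is such a machine for which no algorithm decides, given $m\geq0$, whether it halts from the counter values $(m,0)$. We fix this machine and say that $m$ \emph{halts} if the machine does. All objects below are computed effectively from $m$.

\begin{lemma}\label{le:machine}
There are positive integers $h$ and $p>3h$, independent of $m$, and a symmetric rational matrix $M=(M_{nn'})_{n,n'\in\Z}$ with
\[
M_{nn}=1,\qquad M_{n+p,n'+p}=M_{nn'},\qquad M_{nn'}=0\ \text{ for }|n-n'|>h,
\]
such that $M$ is strictly copositive if $m$ does not halt, and is not copositive if $m$ halts.
\end{lemma}

\begin{proof}
\emph{Step 1: a homogeneous map.} Encode a configuration by the two counter values $c_1,c_2$ and the indicator vector $(q_j)$ of the current instruction. On all nonnegative vectors define a map $f$ as follows.
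\begin{itemize}
\item If instruction $j$ increments $c_i$, it passes the amount $q_j$ to its successor and adds $q_j$ to $c_i$.
\item If instruction $j$ tests $c_i$, let $d=\min(q_j,c_i)$. It passes $d$ to its successor for a positive counter and $q_j-d$ to its successor for a zero counter, and it subtracts $d$ from $c_i$.
\end{itemize}
All instructions act simultaneously. Each new $q_j$ is the total amount passed to $j$, and the new counters are replaced by their positive parts. Then $f$ performs one step of the machine on non-halted configurations. It is positively homogeneous, and it is Lipschitz for the $\ell^1$ norm $|\cdot|$ with some integer constant $\kappa$. Let $X^*$ be the initial configuration, so that $|X^*|=m+1$.

\emph{Step 2: arbitrary inputs.} Given finitely supported inputs $s_t\geq0$, $t\in\Z$, consider the following system, whose variables vanish before the first nonzero input:
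\[
\begin{aligned}
X_t&=f(X_{t-1})+s_tX^*, & e_t&=\kappa e_{t-1}+\min\bigl((m+1)s_t,\ \kappa|X_{t-1}|\bigr),\\
w_t&=w_{t-1}+s_t, & y_t&=\bigl(q_{\rm halt}(X_t)-e_t\bigr)^+ .
\end{aligned}
\]
If $m$ halts, a single unit input gives $e_t=0$ for all $t$, and some output $y_t$ is positive.

If $m$ does not halt, all outputs vanish for all inputs. Indeed, let $O=\{af^k(X^*):a\geq0,\ k\geq0\}$. Since $f(O)\subseteq O$ and $s_tX^*\in O$,
\[
\operatorname{dist}(X_t,O)\leq\min\bigl(\kappa\operatorname{dist}(X_{t-1},O)+(m+1)s_t,\ \kappa|X_{t-1}|\bigr).
\]
By induction $\operatorname{dist}(X_t,O)\leq e_t$. As $q_{\rm halt}$ vanishes on $O$, this gives $y_t=0$.

\emph{Step 3: a scalar recurrence.} All the variables are nonnegative, and $\min(a,b)=a-(a-b)^+$. One time step can therefore be evaluated as a list of $g$ numbers, with $g$ independent of $m$. The first number is $s_t$ and the last is $y_t$. Each number except the first is the positive part of a rational linear combination of earlier numbers from the same or the preceding step. Concatenating the lists, we obtain a \emph{trajectory} $(\xi_n)_{n\in\Z}$ with free inputs at $n\in g\Z$, outputs at $n\in g\Z-1$, and
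\[
\xi_n=\ell_n(\xi)^+,\qquad \ell_n(\xi)=\sum_{k=1}^{2g}a_{n,k}\xi_{n-k}\qquad(n\notin g\Z),
\]
where $a_{n,k}$ has period $g$ in $n$. Replacing $\xi_n$ by $\theta^n\xi_n$ with $\theta>0$ multiplies $a_{n,k}$ by $\theta^k$ and does not change which entries vanish. Taking $\theta$ small and rational, we may assume that $|a_{n,k}|\leq1/(4g)$. The linear map $(\ell_n)$ then has $\ell^2$ operator norm at most $1/2$, and every trajectory decays geometrically after its last input.

\emph{Step 4: the form.} For nonnegative variables $x_n$ ($n\in\Z$) and $z_n$ ($n\notin g\Z$), put
\[
\Pi=\sum_{n\notin g\Z}\bigl[(x_n-\ell_n(x))^2+z_n^2+2z_n\ell_n(x)\bigr],\qquad Q=5\Pi-\sum_{n\in g\Z-1}x_n^2 .
\]
Write $v=\ell_n(x)$. The bracket is at least $(x_n-v^+)^2$. This is clear for $v\geq0$, and for $v<0$ the bracket equals $x_n^2-2x_nv+(z_n+v)^2$. It vanishes when $x_n=v^+$ and $z_n=(-v)^+$.

If $m$ halts, the trajectory of a single input thus gives a square-summable pair $(x,z)$ with $\Pi=0$ and $Q<0$. Since $Q$ is continuous on $\ell^2$, a finite truncation also has $Q<0$.

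Suppose that $m$ does not halt and that $(x,z)$ is finitely supported. Let $\xi$ be the trajectory with inputs $\xi_n=x_n$, $n\in g\Z$. Then
\[
\|x-\xi\|_2\leq\sqrt\Pi+\tfrac12\|x-\xi\|_2,
\]
so $\|x-\xi\|_2^2\leq4\Pi$. The outputs of $\xi$ vanish, whence $Q\geq\Pi\geq0$. If $Q=0$, then $\xi=x$ is finitely supported. The variables $w_t$ then force all inputs to vanish. Hence $x=0$, and $\Pi=0$ gives $z=0$.

\emph{Step 5: the diagonal.} Choose a positive integer $c$ such that $c^2$ bounds all diagonal coefficients of $Q$ from above. For each variable $u$, with diagonal coefficient $d$, write $c^2-d=\sum_{i=1}^4b_i^2$ with rational $b_i\geq0$, using Lagrange's four-square theorem. Introduce four new variables $u_i\geq0$ and add $\sum_i(b_iu-cu_i)^2$ to $Q$. This preserves strict copositivity. It also preserves any negative value, since we can take $u_i=b_iu/c$. Now divide by $c^2$ and number the variables periodically by the integers. Finally replace the period by a multiple larger than $3h$.
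\end{proof}

The covariances of a stationary process depend only on time differences, so we next make the form translation invariant. We use the following consequence of the uniqueness of base-$4$ expansions:
\begin{equation}\label{eq:four}
\text{a sum of at most three powers of $4$ determines the multiset of its terms.}
\end{equation}

\begin{lemma}\label{le:scalar}
There is an even rational function $U$ with $U(0)=1$, supported in a finite interval independent of $m$, which is strictly copositive if $m$ does not halt and is not copositive if $m$ halts.
\end{lemma}

\begin{proof}
Let $\Lambda=2\cdot4^p$, $\varphi(n)=\Lambda n+4^{\,n\bmod p}$, and
\[
\mathcal D=\{\varphi(n')-\varphi(n):1\leq|n-n'|\leq3h\}.
\]
The difference $\varphi(n')-\varphi(n)$ is within $\Lambda/8$ of $\Lambda(n'-n)$. Since $p>3h$, the indices in the definition of $\mathcal D$ have distinct residues modulo $p$. By \eqref{eq:four}, an element of $\mathcal D$ therefore determines $(n,n')$ up to a common shift by a multiple of $p$. We may thus define
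\[
U(d)=\begin{cases}M_{nn'},& d=\varphi(n')-\varphi(n)\in\mathcal D,\\ 1,& d\notin\mathcal D,\ |d|\leq(3h+\frac12)\Lambda,\\ 0,&|d|>(3h+\frac12)\Lambda.\end{cases}
\]
Then $U(\varphi(n')-\varphi(n))=M_{nn'}$ for all $n,n'$. Call each set $s+\varphi(\Z)$ or $s-\varphi(\Z)$, with $s\in\Z$, a \emph{copy}. The restriction of $U$ to any copy is $M$, which settles the halting case.

Conversely, suppose that $U[u]\leq0$ for some nonzero finitely supported $u\geq0$. Choose such a $u$ whose support $X$ is as small as possible. It suffices to prove that $X$ lies in a copy.

Distinct points $x,y\in X$ satisfy $U(x-y)<1$. Otherwise $U[u]$ is concave as mass is moved between $x$ and $y$, and one of the two points can be emptied without increasing it. Also, $X$ is connected when we join the pairs with $U(x-y)<0$. Otherwise the restriction of $u$ to some component has a nonpositive value. Joined points are at distance at most $(h+\frac18)\Lambda$. Hence, in a connected subset of $X$ with at most four points, all nonzero differences lie in $\mathcal D$.

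Let $y-x=\varphi(n')-\varphi(n)\in\mathcal D$, and let $i\neq j$ be the residues of $n,n'$ modulo $p$. The only copies containing $x$ and $y$ are
\[
S_+=x-\varphi(n)+\varphi(\Z),\qquad S_-=x+\varphi(n')-\varphi(\Z).
\]
In particular we are done if $|X|\leq2$. Let $z$ be a point with $z-x,z-y\in\mathcal D$. Write $z-x\equiv4^a-4^b$ and $z-y\equiv4^c-4^e$ modulo $\Lambda$, where the exponents lie in $\{0,\dots,p-1\}$, $a\neq b$ and $c\neq e$. By \eqref{eq:four}, $\{a,e,i\}=\{b,c,j\}$ as multisets. This leaves two cases:
\begin{itemize}
\item[$(+)$] $z-x\equiv4^a-4^i$ with $a\notin\{i,j\}$, and then $z\in S_+\setminus S_-$;
\item[$(-)$] $z-x\equiv4^j-4^b$ with $b\notin\{i,j\}$, and then $z\in S_-\setminus S_+$.
\end{itemize}
So $\{x,y,z\}$ lies in exactly one copy. Moreover, if $z$ is of type $(+)$ and $z'$ is of type $(-)$, then $z-z'\equiv4^a+4^b-4^i-4^j$. By \eqref{eq:four} again, $z-z'\notin\mathcal D$.

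Now let $|X|\geq3$ and take a spanning tree of $X$. To an edge $xy$ assign the copy containing $\{x,y,z\}$, where $z$ is any third vertex adjacent in the tree to $x$ or $y$. The choice of $z$ does not matter, since two choices give a connected set of four points and so have the same type. Adjacent edges receive the same copy. Hence one copy contains $X$.
\end{proof}

The entries of $U$ are too large for an arrival process. Our construction will need off-diagonal entries below half the diagonal entry, whereas the last proof relied on entries equal to it. The next kernel overcomes this: it has small off-diagonal entries and yet has an exact zero. Let
\[
B=\{4^i-1:0\leq i\leq8\},\qquad \mathcal A=(B-B)\setminus\{0\},\qquad R=4^9 .
\]

\begin{lemma}\label{le:H}
Let $H(0)=1$, let $H(d)=-1/8$ for $d\in\mathcal A$, let $H(d)=1/3$ for all other $|d|\leq2\cdot4^8$, and let $H(d)=0$ otherwise. Then $H$ is copositive and $H[\mathbb I_B]=0$, where $\mathbb I_B$ is the indicator of $B$.
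\end{lemma}

\begin{proof}
We have $H[\mathbb I_B]=9-72/8=0$. Suppose that $H$ is not copositive. Let $u$ minimize $H[u]$ over the probability vectors on a finite interval large enough to make the minimum negative. The first-order conditions give
\begin{equation}\label{eq:kkt}
\sum_zH(y-z)u_z=H[u]<0\qquad\text{whenever }u_y>0 .
\end{equation}
Call two integers neighbors if their difference is in $\mathcal A$. Among the points of the support, choose $x$ so that the total mass $\sigma$ of its neighbors is largest. By Eq.~\eqref{eq:kkt}, $\sigma>0$.

The neighbors of $x$ form the set $\mathcal N=\{x+4^i-4^j:0\leq i,j\leq8,\ i\neq j\}$. By \eqref{eq:four}, two distinct points of $\mathcal N$ are neighbors exactly when they have the same $i$ or the same $j$. On all other pairs of distinct points of $\mathcal N$, the kernel $H$ equals $1/3$. For $y\in\mathcal N$ with $u_y>0$, let $\nu(y)$ be the mass of the points of $\mathcal N\setminus\{y\}$ that are not neighbors of $y$. Eq.~\eqref{eq:kkt} and the choice of $x$ give $u_y+\nu(y)/3<\sigma/8$. Therefore
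\[
u_y<\sigma/8,\qquad u_y+\nu(y)<3\sigma/8 .
\]
Suppose that two such points $y,y'$ are not neighbors. They have at most two common neighbors in $\mathcal N$, so $\sigma<3\sigma/8+3\sigma/8+2\sigma/8$, which is false. Hence the points of $\mathcal N$ with positive mass are pairwise neighbors. They then all share the same $i$ or all share the same $j$, so there are at most eight of them. Each has mass below $\sigma/8$, a contradiction.
\end{proof}

\begin{lemma}\label{le:K}
There is an even rational function $K$, supported in a finite interval independent of $m$, with $K(0)=1$ and $|K(d)|\leq1/3$ for $d\neq0$, which is strictly copositive if $m$ does not halt and is not copositive if $m$ halts.
\end{lemma}

\begin{proof}
Let $U_R(d)=U(d/R)$ if $R$ divides $d$, and $U_R(d)=0$ otherwise. Choose a rational $\eta>0$ with $\eta\max|U|\leq1/3$, and put
\[
K=(H+\eta U_R)/(1+\eta).
\]
The bounds hold because $H$ vanishes at nonzero multiples of $R$. The form $U_R$ is a sum of copies of $U$, one on each residue class modulo $R$. Thus $K$ is strictly copositive if $U$ is.

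If $U[v]<0$ with $v\geq0$, let $u=\sum_nv_n\mathbb I_{Rn+B}$. Different sets $Rn+B$ are more than $2\cdot4^8$ apart, so $H[u]=0$. Hence $K[u]=9\eta U[v]/(1+\eta)<0$.
\end{proof}

Finally we need arrival processes with prescribed covariances. Realizability of pair correlations at low density is classical for general point processes; see \cite{kuna}. We require a finite rational Markovian realization, which is constructed in Appendix \ref{app}.

\begin{lemma}\label{le:real}
Let $(r_s)$ be a sequence of positive integers with period $q$. Let $C(d)\geq-2/3$, $d\geq1$, be rational numbers that vanish for $d>L_0$. One can compute a rational $\varepsilon>0$ and a rational D-MAP whose background chain has period $q$, such that
\[
\lambda=\frac\varepsilon q\sum_{s=1}^qr_s,\qquad \E A_0A_d=\varepsilon^2\Bigl(\frac1q\sum_{s=1}^qr_sr_{s+d}+C(d)\Bigr)\quad(d\geq1).
\]
The number of phases depends only on $q$ and $L_0$.
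\end{lemma}

\section{Main Results}

We now combine these constructions. A periodic arrival rate is chosen so that, for one class of services, every term of $\mathcal E$ cancels except the form $K$.

\begin{theorem}\label{thm:und}
There are an integer $n_0$ and an algorithm which, given $m$, produces a rational D-MAP with $n_0$ phases, period $8$ and $J=1$, with the following properties.
\begin{enumerate}
\item For all deterministic and geometric services, $\Var N(t)<\E N(t)$ for all $t\geq1$.
\item If $m$ does not halt, the process is always sub-Poissonian.
\item If $m$ halts, there is a bounded service time $Y$ with $\Var N(t)>\E N(t)$ for all $t\geq\max Y$.
\end{enumerate}
Consequently both properties in Definition \ref{def:sub} are undecidable for rational D-MAPs with $n_0$ phases.
\end{theorem}

\begin{proof}
Take $K$ from Lemma \ref{le:K}. Let $K_8(d)=K(d/8)$ if $8$ divides $d$, and $K_8(d)=0$ otherwise. Then $\Delta^2K_8(d)\geq-2/3$ for $d\geq1$. Apply Lemma \ref{le:real} with
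\[
q=8,\qquad (r_0,\dots,r_7)=(3,1,1,1,1,1,1,1),\qquad C=\Delta^2K_8 .
\]
The number of phases does not depend on $m$.

Let $\rho(d)=\frac18\sum_{s=1}^8r_sr_{s+d}-(5/4)^2$ be the autocovariance of $(r_s)$ under a uniform random shift. We have
\begin{equation}\label{eq:gamma}
\gamma(d)=\varepsilon^2\bigl(\rho(d)+\Delta^2K_8(d)\bigr)\qquad\text{for all }d\in\Z .
\end{equation}
For $d\neq0$ this is Lemma \ref{le:real}. For $d=0$ it holds because $\frac18\sum_sr_s^2=2$ and $\Delta^2K_8(0)=-2$, so that the right side is $-(5\varepsilon/4)^2=-\lambda^2$.

Let $V(T)=\tau(8-\tau)/16$, where $\tau=T\bmod8$. This is the variance of the sum of $|T|$ consecutive terms of the shifted sequence $(r_s)$. It satisfies $0\leq V\leq1$, with $V=0$ on $8\Z$ and $V=1$ on $4+8\Z$. Eqs.~\eqref{eq:tele} and \eqref{eq:gamma} give
\begin{equation}\label{eq:W}
W(T)=\varepsilon^2\bigl(2-2K_8(T)-V(T)\bigr).
\end{equation}
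Thus $W$ is bounded, so $J=1$. Also $W(T)\geq\varepsilon^2$ for $T\geq1$, and the first statement follows from Lemma \ref{le:var}.

For a bounded service time $Y$ with law $\mu$, Eq.~\eqref{eq:W} yields
\begin{equation}\label{eq:key}
\varepsilon^{-2}\mathcal E(Y)=\E\bigl[1-2K_8(Y)-V(Y)\bigr]+\tfrac12\E V(Y-Y')+K_8[\mu].
\end{equation}
If $8$ divides $Y$, the bracket is at least $1/3$. Otherwise it equals $1-V(Y)\geq0$. Therefore
\[
\mathcal E(Y)\geq\varepsilon^2K_8[\mu],\qquad\text{with equality if }\Prob(Y\in4+8\Z)=1 .
\]
If $m$ does not halt, $K_8$ is strictly copositive, which proves the second statement. If $m$ halts, translating and normalizing a vector on which $K$ is negative gives a finitely supported probability vector $v$ on $\{0,1,\dots\}$ with $K[v]<0$. Setting $\Prob(Y=4+8n)=v_n$ gives $\mathcal E(Y)=\varepsilon^2K[v]<0$, which proves the third.
\end{proof}

Extremal problems in queueing theory can often be reduced to distributions with two or three atoms. No such reduction is possible here, even with the number of phases fixed.

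\begin{corollary}
For every $k$ there is a rational D-MAP with $n_0$ phases whose queue is sub-Poissonian at all times for every service time with at most $k$ values, but is super-Poissonian in the stationary regime for some bounded service time.
\end{corollary}

\begin{proof}
The function in Eq.~\eqref{eq:W} has period $8$ beyond a known point $T_0$. Suppose that $Y$ takes the values $y_1<\dots<y_k$, and put $y_0=0$. Any gap $y_i-y_{i-1}>T_0+8$ can be shortened by $8$ without changing $\mathcal E(Y)$. So only finitely many supports need to be tested. Each test is decidable, because the first-order theory of the real field is decidable \cite{tarski}. If every halting $m$ admitted a $Y$ with at most $k$ values and $\mathcal E(Y)\leq0$, these tests would decide halting.
\end{proof}

We turn to aperiodic chains. When $J<1$, long services cannot help to make the queue super-Poissonian.

\begin{theorem}\label{thm:dec}
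Consider a D-BMAP with aperiodic $P$.
\begin{enumerate}
\item If $J>1$, the stationary queue is super-Poissonian for all sufficiently long deterministic services.
\item If $J<1$, let $L$ be any positive integer with
\[
L\geq\frac{1}{\lambda(1-J)}\sum_{d\in\Z}|d|\,|\gamma(d)| .
\]
The process is always sub-Poissonian if and only if $(\Gamma_{jk})_{1\leq j,k\leq L}$ is strictly copositive. It is never super-Poissonian if and only if this matrix is copositive.
\end{enumerate}
Hence both properties are decidable for rational D-BMAPs with aperiodic $P$ and $J\neq1$.
\end{theorem}

\begin{proof}
For $d\geq1$ we have
\begin{equation}\label{eq:cov}
\gamma(d)=\bm\pi D'(1)\bigl(P^{d-1}-\bm1^T\bm\pi\bigr)D'(1)\bm1^T ,
\end{equation}
so $\beta=\sum_d|d||\gamma(d)|$ is finite. For $T\geq0$,
\[
W(T)=aT+\sum_{d\in\Z}\min(|d|,T)\gamma(d),\qquad a=-\sum_{d\in\Z}\gamma(d)=\lambda(1-J).
\]
If $J>1$, then $W(T)\to-\infty$, which proves the first statement.

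Let $J<1$. The conditions in the second statement are necessary by Lemma \ref{le:var}. Conversely, suppose that the $L\times L$ block is copositive. Then $W(j)=\Gamma_{jj}/2\geq0$ for $j\leq L$, and $W(j)\geq aj-\beta>0$ for $j>L$. For $1\leq j\leq k$, concavity of $T\mapsto\min(|d|,T)$ gives
\[
0\leq\min(|d|,k)-\min(|d|,k-j)\leq j|d|/k .
\]
Hence, whenever $k>L$,
\[
\Gamma_{jk}=W(j)+W(k)-W(k-j)\geq W(j)+j(a-\beta/k)>0 .
\]
All entries of $\Gamma$ outside the block are therefore positive. So $\Gamma$ is copositive, and it is strictly copositive if the block is.

For rational data, $a$ is a computable rational number, since
\[
\sum_{d\geq1}(P^{d-1}-\bm1^T\bm\pi)=(I-P+\bm1^T\bm\pi)^{-1}-\bm1^T\bm\pi .
\]
We can also find a power $P^k$ whose entries are all at least some rational $\eta\in(0,1)$. The rows of $P^d$ are then within $(1-\eta)^{\lfloor d/k\rfloor}$ of $\bm\pi$ in total variation. This gives a computable upper bound for $\beta$, and hence a value of $L$. The remaining finite test is decidable \cite{tarski}.
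\end{proof}

The conclusion of \cite{liaoli} for M/M/$\infty$ holds for all values of the arrival parameter. Statements of this kind remain undecidable inside the class covered by Theorem \ref{thm:dec}.

\begin{corollary}\label{cor:family}
Given a D-MAP from Theorem \ref{thm:und}, define for $0<\delta<1$
\[
D_\delta(z)=D(z)\bigl((1-\delta)I+\delta\bm1^T\bm\pi\bigr).
\]
Each $D_\delta$ has an entrywise positive transition matrix and index of dispersion below $1$. It is undecidable whether $D_\delta$ is always sub-Poissonian for every $\delta\in(0,1)$.
\end{corollary}

\begin{proof}
The transition matrix is $(1-\delta)P+\delta\bm1^T\bm\pi$, and Eq.~\eqref{eq:cov} gives $\gamma_\delta(d)=(1-\delta)^{|d|}\gamma(d)$. The index is below $1$ because
\[
-\sum_d\gamma_\delta(d)=\delta^2\sum_{T\geq1}(1-\delta)^{T-1}W(T)>0 .
\]
Cut $\{0,\dots,t-1\}$ between consecutive points, independently with probability $\delta$. Two points $j,k$ remain in the same piece with probability $(1-\delta)^{|j-k|}$. So the sum in Eq.~\eqref{eq:var} for $\gamma_\delta$ is the expected total of the corresponding sums for $\gamma$ over the pieces. On each piece, $\Phi$ is a nonnegative multiple of the shifted survival function of a bounded service time. On the first piece it is nonzero.

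If $m$ does not halt, the total is therefore negative for every $\delta$. If $m$ halts, the bounded service of Theorem \ref{thm:und} remains super-Poissonian for small $\delta$, by continuity.
\end{proof}

For aperiodic chains there remains the case $J=1$. The \emph{positivity problem} asks whether $v_n=\mathbf xF^n\mathbf y^T\geq0$ for all $n\geq0$, given a rational $k\times k$ matrix $F$ and rational row vectors $\mathbf x,\mathbf y$. Ouaknine and Worrell \cite{ouaknine} proved it decidable for recurrences of order at most five, and showed that deciding order six would require advances in Diophantine approximation. To our knowledge its decidability is open.

\begin{theorem}\label{thm:pos}
From an instance $(v_n)$ of the positivity problem one can compute a rational D-MAP with aperiodic $P$ and $J=1$ which is never super-Poissonian if and only if $v_n\geq0$ for all $n$.
\end{theorem}

\begin{proof}
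We build a process with Fano factor exactly $1$ for infinitely many services, and then thin it by coin tosses whose correlations carry $(v_n)$.

Let $Z(0)=1$, let $Z(d)=-5/4$ for $d\in\mathcal A$, and let $Z(d)=0$ otherwise. Since $\mathcal A\subset3\Z$, we have $\frac12\Delta^2Z(d)\geq-5/8$ for $d\geq1$. Lemma \ref{le:real} with $q=1$ and $r_s=1$ gives an aperiodic D-MAP $(A'_s)$ of rate $\varepsilon$ with
\[
\E A_0'A_d'=\varepsilon^2\bigl(1+\tfrac12\Delta^2Z(d)\bigr)\qquad(d\geq1).
\]

Rescaling $\mathbf x,F,\mathbf y$ by positive constants, we may assume that their entries lie in $[-1,1]$. We construct a stationary sequence of signs $(\zeta_s)$, independent of $(A_s')$, from independent blocks. Each block is generated as follows.
\begin{itemize}
\item Draw $n\geq0$ with probability $2^{-n-1}$, and independent uniform indices $i_0,\dots,i_n\in\{1,\dots,k\}$.
\item Draw independent signs with means $x_{i_0},F_{i_0i_1},\dots,F_{i_{n-1}i_n},y_{i_n}$. Their product $\omega$ satisfies $\E[\omega\mid n]=k^{-n-1}v_n$.
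\item Independently draw $e=-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The block has $R(n+1)+e+1$ slots.
\item Give independent fair signs to all slots except the last. The last sign is $(-1)^e\omega$ times the first.
\end{itemize}
This can be done with finite memory. The chain stores the first sign, $e$, the current index, the running product and a bounded position counter, and it decides once every $R$ slots whether to end the block. On its reachable states it is irreducible. It is aperiodic because the block lengths $R$ and $R+1$ both occur.

The signs have mean zero, and only the two ends of a block are correlated. The mean block length is $2R+1$. Hence $\E\zeta_0\zeta_d=-\frac12\Delta^2S(d)$ for $d\geq1$, where
\[
S(\pm R(n+1))=\frac{(2k)^{-n-1}v_n}{2(2R+1)}\quad(n\geq0),\qquad S=0\text{ elsewhere}.
\]
Note that $|S|<1/3$, since $|k^{-n-1}v_n|\leq1$.

Put $A_s=A_s'(1+\zeta_s)/2$. This is a rational D-MAP of rate $\lambda=\varepsilon/2$. Its background chain is a product of two irreducible aperiodic chains, so it is irreducible and aperiodic. The functions $\Delta^2Z$ and $\Delta^2S$ have disjoint supports. Thus $\gamma=\frac12\lambda^2\Delta^2(Z-S)$, including at $d=0$. By Eq.~\eqref{eq:tele}, $W=\lambda^2(1-Z+S)$. So $J=1$, and
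\[
\lambda^{-2}\mathcal E(Y)=\tfrac12(1+Z-S)[\mu]-\E Z(Y)+\E S(Y).
\]
The function $\frac12(1+Z-S)$ equals $H$ on $\mathcal A\cup\{0\}$, and elsewhere it is at least $1/3\geq H$. The first term is therefore nonnegative by Lemma \ref{le:H}. Also $Z(Y)\leq0$. If all $v_n\geq0$, it follows that $\mathcal E(Y)\geq0$ for every bounded $Y$.

If $v_n<0$, take $Y$ uniform on $R(n+1)+B$. The first two terms vanish, and $\mathcal E(Y)=\lambda^2S(R(n+1))/9<0$.
\end{proof}

Two cases are not settled by these theorems. We do not know whether the problem is decidable for aperiodic chains with $J=1$, or for periodic chains with $J<1$. The constant $n_0$ produced by our proof is very large, and we have not tried to reduce it.

\section{Examples}

First consider Bernoulli arrivals, $D(z)=1-\lambda+\lambda z$. Here $\gamma(d)=0$ for $d\neq0$ and $J=1-\lambda$. Theorem \ref{thm:dec} applies with $L=1$, and $\Gamma_{11}=2\lambda^2>0$. So the process is always sub-Poissonian. Geometric service gives the M/M/$\infty$ result of \cite{liaoli}.

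Next consider an aperiodic D-MAP with two phases, and let $\theta\in(-1,1)$ be the second eigenvalue of $P$. Then $\gamma(d)=c\,\theta^{d-1}$ for $d\geq1$, with $c=\gamma(1)$. In this class a simple criterion exists: the process is always sub-Poissonian if and only if $J\leq1$, that is,
\[
2c\leq\lambda^2(1-\theta).
\]
Necessity follows from Theorem \ref{thm:dec}. For sufficiency, first let $c\leq0$. For bounded $Y$ and $t\geq\max Y$, put $\psi(d)=\sum_{k\geq0}\Phi(k)\Phi(k+d)$. Eq.~\eqref{eq:var} becomes
\[
\Var N(t)-\E N(t)=-\lambda^2\psi(0)+2c\sum_{d\geq1}\theta^{d-1}\psi(d).
\]
The last sum is nonnegative because $\psi$ is nonnegative and nonincreasing, so the right side is negative. Now let $c>0$. Then
\[
\Gamma_{jk}=2\lambda(1-J)\min(j,k)+\frac{2c}{(1-\theta)^2}\bigl(1-\theta^j-\theta^k+\theta^{|j-k|}\bigr).
\]
The first matrix is positive semidefinite. The second is positive definite, being a positive multiple of the covariance matrix of $(X_j-X_0)_{j\geq1}$ for a stationary Gaussian autoregression $(X_j)$ with parameter $\theta$. This proves the criterion.

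Finally we give a short-range example in which deterministic and geometric services are misleading. Lemma \ref{le:real} with $q=1$ and $r_s=1$ provides an aperiodic D-MAP with
\[
\gamma(1)=\tfrac9{10}\lambda^2,\qquad\gamma(2)=-\tfrac25\lambda^2,\qquad\gamma(d)=0\quad(d\geq3).
\]
Here $W(1)=\lambda^2$ and $W(T)=\lambda^2/5$ for $T\geq2$. By Lemma \ref{le:var}, the queue is sub-Poissonian for every deterministic or geometric service. However, if $Y$ is uniform on $\{2,3\}$, then $\Var N(t)-\E N(t)=\lambda^2/20$ for $t\geq3$. The stationary Fano factor is then $1+\lambda/50$.

\appendix
\section{Details of the frame construction}\label{app}

We prove Lemma \ref{le:real}. Let $\ell$ be the least multiple of $q$ exceeding $3L_0$, and put $\bar\ell=\ell+q/2$. Set $\widetilde C(d)=C(d)\bar\ell/(\bar\ell-d)$ for $1\leq d\leq L_0$, and $\widetilde C(d)=0$ for $d>L_0$. Since $\bar\ell/(\bar\ell-d)<3/2$ for $d\leq L_0$, we have $\widetilde C>-1$.

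\begin{enumerate}
\item[Step 1] Divide time into independent frames of length $\ell$ or $\ell+q$, each with probability $1/2$. Number the positions in a frame from $0$.
\item[Step 2] Independently in each frame, choose a set of at most two arrival positions. A pair $\{s,s'\}$ with $s<s'$ has probability $\varepsilon^2(r_sr_{s'}+\widetilde C(s'-s))$. A singleton $\{s\}$ has probability $\varepsilon r_s$ minus the total probability of the pairs containing $s$. The empty set has the remaining probability. Choose a rational $\varepsilon>0$ so small that all these probabilities are positive.
\item[Step 3] Let the phase consist of the current frame length, its arrival set and the current position. An arrival occurs when the position entered belongs to the arrival set.
\end{enumerate}

This defines an irreducible rational D-MAP of period $\gcd(\ell,\ell+q)=q$, whose number of phases depends only on $q$ and $L_0$. In the stationary regime the position is uniform modulo $q$, and it advances by one modulo $q$ in every slot.

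Condition on the frame boundaries. A slot at position $s$ has an arrival with probability $\varepsilon r_s$. This slot and the one $d$ steps later both have arrivals with probability $\varepsilon^2r_sr_{s+d}$, plus $\varepsilon^2\widetilde C(d)$ if they lie in the same frame. For $d\leq L_0$, they lie in the same frame with probability $(\bar\ell-d)/\bar\ell$. Averaging over the boundaries gives both formulas of the lemma. \qed

\end{document}
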